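# Sliding-window extended block Kaczmarz method for Gaussian blur equations under t-product

Claude

*Autonomous unpublished manuscript*

**Abstract**
The condition number of a Gaussian blur grows exponentially with the square of its width $\sigma$. We show that block projections overcome this when the blocks are windows placed at random. For a Gaussian kernel matrix with large condition number $\kappa$, on any finite point set in fixed dimension, cubes of side $(2\sqrt2/\pi+\varepsilon)\,\sigma\sqrt{\log\kappa}\,\log\log\kappa$ reduce the mean-square energy error by a constant factor per sweep. The constant $2\sqrt2/\pi$ is optimal. For separable tensors built from a full one-dimensional Gaussian convolution on a long interval, the column iteration of the extended method has a sharp block-size threshold $8\sigma^2\log\sigma$. Below it, every rule for choosing blocks needs superpolynomially many steps. Fixed partitions into blocks of at most half the slices, and the averaged method TREABK, need exponentially many. As an application, Gaussian kernel systems on $n$ arbitrary points in fixed dimension are solved to accuracy $\varepsilon$ in expected time $n\,\mathrm{polylog}(n/\mu\varepsilon)$ in exact arithmetic, where $\mu\le1$ is a known lower bound on the spectrum.

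**Keywords** Tensor systems · Randomized block Kaczmarz · T-product · Gaussian kernel · Overlapping blocks

## 1 Introduction

The t-product of Kilmer and Martin [1] lets a third-order tensor act as a linear operator, and it is a convenient language for image restoration. A blur tensor $\mathcal A\in\mathbb R^{N_1\times N_2\times N_3}$ and a noisy image $\mathcal B\in\mathbb R^{N_1\times N_0\times N_3}$ lead to the possibly inconsistent equation

$$\mathcal A*\mathcal X=\mathcal B.\tag{1}$$

The standard test case is Gaussian blur. There the frontal slices of $\mathcal A$ are multiples of a matrix with entries $e^{-(i-j)^2/2\sigma^2}$, whose condition number is exponential in $\sigma^2$.

Kaczmarz methods solve such equations a few slices at a time. Strohmer and Vershynin [2] proved linear convergence for randomly chosen rows, and Needell and Tropp [3] treated blocks from a fixed partition. Zouzias and Freris [4] reached the least-squares solution by adding a column iteration, whose block form appears in [5]. Necoara [6] and Du, Si and Sun [7] replaced the block pseudoinverse by an average of row steps. For tensors, Ma and Molitor [8] introduced the randomized Kaczmarz method, and Huang and Zhong [9] the extended block method TREBK. Greedy and accelerated variants are studied in [10, 11].

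An, Liang, Jiao and Liu [12] proposed the pseudoinverse-free method TREABK, with ill-conditioned deblurring as their motivation. In their experiments larger blocks help, and TREBK takes fewer but costlier steps. Their work raises three questions. Can blocks of moderate size remove the ill-conditioning of a blur? How large must they be? Can averaging do the same? General block theory does not settle this. Random blocks of size $\tau$ are known to remove roughly $\tau$ large singular values from the rate [13], but a blur has a number of them proportional to the image size.

Motivated by [12], we study the extended block method with windows that slide at random. Our results are as follows.

1. For a Gaussian kernel matrix on any finite point set in fixed dimension, windows of side $(2\sqrt2/\pi+\varepsilon)\sigma\sqrt{\log\kappa}\log\log\kappa$ give a constant contraction per sweep when $\kappa$ is large (Theorem 1). The constant cannot be lowered (Corollary 1).
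2. In every dimension, the inverse of such a matrix decays exponentially on the length scale $\sigma\sqrt{2\log2\kappa}$ (Theorem 2). The general bound for band matrices [14] has a length scale proportional to $\sqrt\kappa$.
3. For the separable blur tensors of Definition 3 and sufficiently wide windows, the extended method converges to $\mathcal A^\dagger*\mathcal B$ at a rate per sweep that is independent of the conditioning (Theorem 3).
4. For a full one-dimensional convolution on a long interval, its column iteration has the block-size threshold $8\sigma^2\log\sigma$. The lower bound holds for arbitrary, even adaptively chosen, blocks (Theorem 4). Fixed partitions into blocks of at most half the slices, and TREABK with any constant stepsize, need $e^{\Omega(\sigma^2)}$ steps (Theorem 5).
5. In fixed dimension and exact arithmetic, Gaussian kernel systems can be solved in expected time that is linear in $n$ up to powers of $\log(n/\mu\varepsilon)$ (Theorem 6).

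Overlapping blocks are not a new algorithmic idea. Beatson, Light and Billings [15] used domain decomposition for radial basis functions. Yokota, Barba and Knepley [16] observed linear scaling of an overlapping Schwarz method for Gaussians. Tu et al. [17] showed that random blocks can outperform a fixed partition. Our contribution is the analysis for arbitrary points and its sharpness.

Products with Gaussian matrices have been fast since the work of Greengard and Strain [18], but the standard bound for conjugate gradients calls for order $\sqrt\kappa$ products. The cost of random-feature preconditioning [19] grows with the statistical dimension, which can be proportional to $n$. The nearly linear solver of [20] is proved for Green's functions of elliptic operators. We know of no earlier bound like Theorem 6 for arbitrary points in two or more dimensions.

Section 2 collects notation and auxiliary facts. Section 3 presents the algorithm and proves its convergence. Section 4 contains the lower bounds and the fast solver, and Section 5 concludes.

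## 2 Notations and preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The Euclidean norm on $\mathbb R^d$ is $|\cdot|$, and $\|\cdot\|$ denotes other Euclidean and spectral norms. The ratio of the extreme singular values of a matrix is $\kappa(\cdot)$, and $\circ$ is the entrywise product.

For a positive definite $K$, put $\|c\|_K^2=c^*Kc$. For $W\subseteq[n]$, let $K_W$ be the principal submatrix and $1_W$ the coordinate projection. Let $\Pi_W$ be the $K$-orthogonal projection onto the vectors supported in $W$, so that $(\Pi_Wc)_W=K_W^{-1}(Kc)_W$. A *block step* is the map

$$c\longmapsto c-\Pi_Wc.\tag{2}$$

This is the error recursion of block Gauss–Seidel for $K$. If $K=A^\top A$, it is also the block Kaczmarz step for $A^\top z=0$, written in the variable $z=Ac$.

Indices carry points $x_1,\dots,x_n\in\mathbb R^d$. For a function $\psi$ on $\mathbb R^d$, we write $\psi c=(\psi(x_i)c_i)_i$ and $\psi_t=\psi(\cdot-t)$. The *window* of side $\ell$ at $t$ is

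$$W_t=\{i:\ x_i-t\in[-\ell/2,\ell/2)^d\}.$$

A *random window* is $W_t$ with $t$ uniform on $\{t:W_t\neq\emptyset\}$. The *window count* is $s=\ell^{-d}\operatorname{vol}\{t:W_t\ne\emptyset\}$. It equals the mean number of occupied cells in a randomly shifted grid of mesh $\ell$. A *sweep* consists of $s$ steps, and it uses each index once on average.

### 2.2 Preliminaries

**Definition 1** [1] Let $\mathrm{bcirc}(\mathcal A)$ be the block circulant matrix whose first block column, $\mathrm{unfold}(\mathcal A)$, stacks the frontal slices of $\mathcal A$. The t-product is given by $\mathrm{unfold}(\mathcal A*\mathcal X)=\mathrm{bcirc}(\mathcal A)\,\mathrm{unfold}(\mathcal X)$. The tensors $\mathcal A^\top$ and $\mathcal A^\dagger$ correspond to the transpose and pseudoinverse of $\mathrm{bcirc}(\mathcal A)$.

**Definition 2** The *Gaussian matrix* of width $\sigma$ is $G=(e^{-|x_i-x_j|^2/2\sigma^2})_{i,j}$. A real positive definite matrix $K$ is of *Gaussian type* with width $\sigma$ if $K=G\circ M$ for some $M\succeq0$.

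This class contains $G$ when the points are distinct. It is closed under adding $\lambda I$ with $\lambda\geq0$, so it includes Tikhonov regularization.

**Definition 3** A *blur tensor* has frontal slices $\mathcal A_{:,:,k}=h_kA$, where $h\in\mathbb R^{N_3}$ is any nonzero vector and $A$ is of one of two kinds.

- *Full blur.* Let $\sigma\ge1$, let $w\ge4\sigma^2$ be an integer, and let $X\subset\mathbb Z$ be any nonempty finite set. The columns are indexed by $X$, and the rows by the integers at distance less than $w$ from $X$. The entry $A_{yx}$ is $e^{-(y-x)^2/2\sigma^2}$ if $|y-x|<w$, and $0$ otherwise.
- *Square blur.* $A$ is the Gaussian matrix of any distinct points in $\mathbb R^d$.

A full blur is tall, so (1) is generically inconsistent. Apart from scaling and band truncation, the tensor in [12, Section 4.6] is a square blur.

The first lemma is the stable splitting principle of Lions [21]. See [22] for its use in randomized methods.

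**Lemma 1** *Let $P_t$ be a measurable family of orthogonal projections in a finite-dimensional space. Suppose that $z=\int z_t\,dt$, with $z_t\in\operatorname{range}(P_t)$ and $\ell^d\int\|z_t\|^2dt\le\Gamma\|z\|^2$. Then $\ell^{-d}\int\|P_tz\|^2dt\ge\|z\|^2/\Gamma$.*

*Proof* Apply the Cauchy–Schwarz inequality to $\|z\|^2=\int\langle P_tz,z_t\rangle\,dt$. □

Let $T_\sigma$ be the Gaussian matrix on all of $\mathbb Z$. By Poisson summation, its symbol is

$$\vartheta_\sigma(\xi)=\sigma\sqrt{2\pi}\sum_{k\in\mathbb Z}e^{-\sigma^2(\xi+2\pi k)^2/2}.$$

**Lemma 2** *Let $\sigma\ge1$.*

1. *The even function $\vartheta_\sigma$ decreases on $[0,\pi]$, where it lies between $1$ and $3$ times $\sigma\sqrt{2\pi}\,e^{-\sigma^2\xi^2/2}$. Moreover, $\kappa(T_\sigma)\le e^{\pi^2\sigma^2/2}$.*
2. *Finite principal submatrices of $T_\sigma^2$ are of Gaussian type with width $\sqrt2\sigma$. For some $a_0>0$, we have $a_0T_{\sqrt2\sigma}\preceq T_\sigma^2\preceq2a_0T_{\sqrt2\sigma}$.*
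3. *Let $\tilde T$ be $T_\sigma$ with the entries $|i-j|\ge w$ set to zero, where $w\ge4\sigma^2$ is an integer. Then $0.96\,T_\sigma^2\preceq\tilde T^2\preceq1.05\,T_\sigma^2$.*

*Proof* With $r=e^{-1/2\sigma^2}$, Jacobi's triple product reads

$$\vartheta_\sigma(\xi)=\prod_{j\ge1}(1-r^{2j})(1+2r^{2j-1}\cos\xi+r^{4j-2}),$$

which gives monotonicity. On $[0,\pi]$, the term $k=-1$ of the series is at most the term $k=0$, and so is the sum of all remaining terms. Also $\vartheta_\sigma(0)\le2\sigma\sqrt{2\pi}$ and $\vartheta_\sigma(\pi)\ge2\sigma\sqrt{2\pi}e^{-\pi^2\sigma^2/2}$. This proves part 1.

Completing the square and applying Poisson summation gives

$$(T_\sigma^2)_{ij}=e^{-(i-j)^2/4\sigma^2}\big(a_0+a_1(-1)^{i-j}\big),\qquad a_0=\tfrac12\vartheta_{\sqrt2\sigma}(0),\quad a_1=\tfrac12\vartheta_{\sqrt2\sigma}(\pi).$$

The second factor is a positive semidefinite matrix. The summand containing $a_1$ is unitarily similar to $a_1T_{\sqrt2\sigma}$, so it lies between $0$ and $2a_0a_1I\preceq a_0T_{\sqrt2\sigma}$. This proves part 2.

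Truncation changes the symbol by at most $2e^{-w^2/2\sigma^2}/(1-e^{-w/\sigma^2})\le2.04e^{-8\sigma^2}\le\vartheta_\sigma(\pi)/50$, which proves part 3. □

**Lemma 3** *Let $G_m$ be the Gaussian matrix on $m$ consecutive integers, and let $v=(1,-1,1,\dots)^\top$. Put $r=e^{-1/2\sigma^2}$ and $\omega_k=\prod_{j=1}^k\frac{1+r^j}{1-r^j}$. Then*

$$\operatorname{tr}G_m^{-1}\le v^\top G_m^{-1}v=\sum_{k=0}^{m-1}\omega_k .$$

*Proof* The monic orthogonal polynomials on the circle with moments $r^{j^2}$ are the Rogers–Szegő polynomials [23, Section 1.6]. They satisfy $\Phi_0=1$ and

$$\Phi_{k+1}(z)=z\Phi_k(z)-(-1)^kr^{k+1}z^k\Phi_k(1/z),\qquad\|\Phi_k\|^2=\prod_{j=1}^k(1-r^{2j}).$$

Hence $|\Phi_k(-1)|=\prod_{j\le k}(1+r^j)$, and this product also bounds the $\ell^1$ norm of the coefficients of $\Phi_k$. Let $\phi_k$ be the coefficient vector of $\Phi_k/\|\Phi_k\|$. Then $\|\phi_k\|^2\le(v^\top\phi_k)^2=\omega_k$, and $G_m^{-1}=\sum_{k<m}\phi_k\phi_k^\top$. □

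## 3 The tensor sliding-window extended block Kaczmarz algorithm

The algorithm keeps the two projections of TREBK and changes only the way its blocks are drawn.

---

**Algorithm 1** Tensor sliding-window extended block Kaczmarz method.

Choose $\ell>0$. Start from $\mathcal Z^{(0)}=\mathcal B$ and $\mathcal X^{(0)}\in\operatorname{range}(\mathcal A^\top)$.

**for** $k=0,1,2,\dots$ **do**

1. Draw independent random windows $J$ of column points and $I$ of row points.
2. Set $\mathcal Z^{(k+1)}=\mathcal Z^{(k)}-\mathcal A_{:,J,:}*(\mathcal A_{:,J,:})^\dagger*\mathcal Z^{(k)}$.
3. Set $\mathcal X^{(k+1)}=\mathcal X^{(k)}-(\mathcal A_{I,:,:})^\dagger*\big(\mathcal A_{I,:,:}*\mathcal X^{(k)}-\mathcal B_{I,:,:}+\mathcal Z^{(k+1)}_{I,:,:}\big)$.

**end for**

---

By Lemma 1, we must cut a vector into local pieces without increasing its $K$-norm much. A cutoff is a superposition of modulations, so we first bound the cost of one modulation. The next lemma is a form of the Harnack inequality for bounded solutions of the heat equation [24, 25].

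**Lemma 4** *Let $K$ be of Gaussian type with $\kappa(K)\le e^\Lambda$, $\Lambda>0$. Let $c\ne0$ and $q(\eta)=\|e^{\mathrm i\eta\cdot x}c\|_K^2$. There is a probability measure $\nu$ with Gaussian tails such that*

$$q(\eta)=q(0)\,e^{-\sigma^2\eta\cdot\eta/2}\,\mathbb E_\nu e^{\sigma^2\eta\cdot\xi}.\tag{3}$$

*Moreover, with $a=\sigma\sqrt{2\Lambda}$,*

$$q(\eta)\le\min\{\kappa(K),\,e^{a|\eta|}\}\,q(0),\qquad\eta\in\mathbb R^d.\tag{4}$$

*Proof* If $\xi\sim N(0,\sigma^{-2}I)$, then $G_{ij}=\mathbb Ee^{\mathrm i\xi\cdot(x_j-x_i)}$. Thus $q(\eta)=\mathbb E\,m(\xi+\eta)$, where $m(\xi)=(e^{\mathrm i\xi\cdot x}c)^*M(e^{\mathrm i\xi\cdot x}c)$ is bounded and nonnegative. Translating the Gaussian density gives (3), where $\nu$ has density $m/q(0)$ with respect to the Gaussian law.

Modulation preserves the Euclidean norm, so $q(\eta)\le\kappa(K)q(0)$. For $p\ge1$, Hölder's inequality and (3) at the point $p\eta$ give

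$$\frac{q(\eta)}{q(0)}\le\big(\mathbb E_\nu e^{p\sigma^2\eta\cdot\xi}\big)^{1/p}\le\exp\Big(\frac\Lambda p+\frac{p\sigma^2|\eta|^2}2\Big).$$

If $0<\sigma|\eta|\le\sqrt{2\Lambda}$, the choice $p=\sqrt{2\Lambda}/(\sigma|\eta|)$ yields $e^{a|\eta|}$. If $\sigma|\eta|>\sqrt{2\Lambda}$, then already $\kappa(K)\le e^{a|\eta|}$. □

For $\Lambda\ge9$, define

$$\ell_0(\sigma,\Lambda)=\frac{2\sqrt2}{\pi}\,\sigma\sqrt\Lambda\;\frac{1+\log\Lambda}{1-2/\Lambda}.$$

**Theorem 1** *Let $K$ be of Gaussian type with width $\sigma$ on any points in $\mathbb R^d$. Let $\Lambda\ge\max\{9,\log(d\,\kappa(K))\}$ and $\ell>\ell_0=\ell_0(\sigma,\Lambda)$, and put $\gamma=\frac14(1-\ell_0/\ell)^{2d}$. There is a function $\chi$, depending only on $d,\sigma,\Lambda,\ell$, that vanishes outside $(-\ell/2,\ell/2)^d$, has integral $1$, and satisfies*

$$\ell^d\int\|\chi_tc\|_K^2\,dt\le\gamma^{-1}\|c\|_K^2\qquad\text{for all }c.\tag{5}$$

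*Consequently, $\ell^{-d}\int\|\Pi_{W_t}c\|_K^2dt\ge\gamma\|c\|_K^2$, and block steps on independent random windows satisfy*

$$\mathbb E\|c^{(k)}\|_K^2\le(1-\gamma/s)^k\,\|c^{(0)}\|_K^2 .$$

*Proof* In view of (4), the cutoff should be analytic in a strip of width $a=\sigma\sqrt{2\Lambda}$ and should decay as fast as this allows. As in double exponential quadrature [26], we take

$$\varphi(x)=\exp(-e^{-u}\cosh\beta x),\qquad\beta=\Big(1-\frac2\Lambda\Big)\frac\pi a,\qquad u=\frac{\beta\ell}2-\log\Lambda .$$

Since $\ell_0=2(1+\log\Lambda)/\beta$, we have $u>1$. We need three estimates. The first is

$$\int_{|x|<\ell/2}\varphi\ge\frac2\beta\int_0^u(1-e^{y-u})\,dy\ge\frac2\beta(u-1)=\ell-\ell_0.\tag{6}$$

For the second, note that $|\varphi(x\pm\mathrm ia/2)|=\exp(-e^{-u}\cos(\beta a/2)\cosh\beta x)$ and $\cos(\beta a/2)=\sin(\pi/\Lambda)\ge2/\Lambda$. With $y_0=\beta\ell/2-\log2>0$, it follows that

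$$\int\varphi^2\le\int|\varphi(x\pm\mathrm ia/2)|^2dx\le\frac2\beta\int_0^\infty\exp(-e^{y-y_0})\,dy\le\frac2\beta\Big(y_0+\frac1e\Big)\le\ell.\tag{7}$$

The third is

$$\int_{|x|\ge\ell/2}\varphi^2\le\frac2\beta\int_{\log\Lambda}^\infty\exp(-e^y)\,dy\le\frac{2e^{-\Lambda}}{\beta\Lambda}\le\frac{\ell e^{-\Lambda}}9.\tag{8}$$

Assume $\|c\|_K=1$. For real $\psi\in L^2(\mathbb R^d)$, expanding the quadratic form and using Plancherel's theorem gives

$$N(\psi)^2:=\int\|\psi_tc\|_K^2\,dt=(2\pi)^{-d}\int|\hat\psi(\eta)|^2q(\eta)\,d\eta .$$

In particular, $N$ obeys the triangle inequality.

Let $\psi(x)=\prod_{k=1}^d\varphi(x_k)$. The function $y\mapsto\log\cosh\sqrt y$ is concave and vanishes at $0$, so it is subadditive. Hence $e^{a|\eta|}\le2\cosh(a|\eta|)\le2\prod_k\cosh(a\eta_k)$. The entire function $\varphi$ decays rapidly in the strip $|\operatorname{Im}x|\le a/2$. A contour shift and (7) therefore give

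$$\frac1{2\pi}\int|\hat\varphi(\eta)|^2\cosh(a\eta)\,d\eta=\int|\varphi(x+\mathrm ia/2)|^2dx\le\ell .$$

By (4), $N(\psi)^2\le2\ell^d$.

Let $\tilde\psi$ equal $\psi$ on $(-\ell/2,\ell/2)^d$ and zero elsewhere. By (4), (7) and (8),

$$N(\psi-\tilde\psi)^2\le\kappa(K)\,\|\psi-\tilde\psi\|_{L^2}^2\le\kappa(K)\,d\,\ell^de^{-\Lambda}/9\le\ell^d/9 .$$

Thus $N(\tilde\psi)^2\le(\sqrt2+\frac13)^2\ell^d\le4\ell^d$. By (6), $\int\tilde\psi\ge(\ell-\ell_0)^d$, so $\chi=\tilde\psi/\int\tilde\psi$ satisfies (5).

Finally, $c=\int\chi_tc\,dt$ and $\chi_tc$ is supported in $W_t$, so Lemma 1 applies. A block step lowers $\|c\|_K^2$ by $\|\Pi_{W_t}c\|_K^2$, whose mean is at least $(\gamma/s)\|c\|_K^2$. □

**Remark 1** No separation or density assumption is made on the points. If $\ell\ge4d\ell_0$, then $\gamma\ge1/8$ in every dimension.

Formula (3) at imaginary $\eta$ controls the inverse, through the conjugation argument of Combes and Thomas [27].

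**Theorem 2** *Let $K$ be of Gaussian type with width $\sigma$ on any points in $\mathbb R^d$. Put $\kappa=\kappa(K)$ and $a_*=\sigma\sqrt{2\log2\kappa}$. For $|\zeta|=1/a_*$ and $D_\zeta=\operatorname{diag}(e^{\zeta\cdot x_i})$,*

$$\|D_\zeta^{-1}K^{-1}D_\zeta\|\le2\|K^{-1}\|.\tag{9}$$

*In particular, $|(K^{-1})_{ij}|\le2\|K^{-1}\|\,e^{-|x_i-x_j|/a_*}$.*

*Proof* Fix a real $c\neq0$. Let $Y=\sigma\,\xi\cdot\zeta/|\zeta|$ and $y^2=\mathbb E_\nu Y^2$, with $y\ge0$. By (3) and (4), $\mathbb E_\nu e^{pY}\le\kappa e^{p^2/2}$ for all real $p$. Since $\cosh\sqrt{\cdot}$ is convex, Jensen's inequality gives

$$\tfrac12e^{py}\le\cosh(py)\le\mathbb E_\nu\cosh(pY)\le\kappa e^{p^2/2}.$$

Taking $p=y$ shows that $y^2\le2\log2\kappa$.

Both sides of (3) extend to entire functions of $\eta$. At $\eta=-\mathrm i\zeta$ we obtain

$$c^\top D_\zeta^{-1}KD_\zeta c=q(0)\,e^{\sigma^2|\zeta|^2/2}\,\mathbb E_\nu\cos(\sigma|\zeta|Y)\ge q(0)\Big(1-\frac{\sigma^2|\zeta|^2y^2}2\Big)\ge\frac{\|c\|^2}{2\|K^{-1}\|}.$$

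This proves (9). For the entrywise bound, take $\zeta$ in the direction of $x_j-x_i$. □

We now return to (1). Write $\bar{\mathcal X}=\mathcal A^\dagger*\mathcal B$ and $\mathcal B_\perp=\mathcal B-\mathcal A*\bar{\mathcal X}$, and put

$$\ell_1=\ell_0(\sqrt2\sigma,\pi^2\sigma^2)=4\sigma^2\,\frac{1+\log(\pi^2\sigma^2)}{1-2/(\pi^2\sigma^2)}=(8+o(1))\,\sigma^2\log\sigma .$$

**Theorem 3** *Let $\mathcal A$ be a blur tensor, and assume one of the following.*

- *(a) $A$ is a full blur, $\ell>\ell_1$, and $\gamma=\frac15(1-\ell_1/\ell)^2$.*
- *(b) $A$ is a square blur with $\kappa=\kappa(A)$, $\ell\ge4d\sigma\sqrt{2\log2\kappa}\,\log(23\sqrt d\,\kappa)$, and $\gamma=\frac14$.*

*Let $s$ be the window count of the row points and $\rho=1-\gamma/s$. For every $\mathcal B$, Algorithm 1 satisfies*

$$\mathbb E\|\mathcal Z^{(k)}-\mathcal B_\perp\|_F^2\le\rho^k\|\mathcal B-\mathcal B_\perp\|_F^2,$$

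$$\mathbb E\|\mathcal X^{(k)}-\bar{\mathcal X}\|_F^2\le\rho^k\Big(\|\mathcal X^{(0)}-\bar{\mathcal X}\|_F^2+k\,\kappa(A)^2\|\bar{\mathcal X}\|_F^2\Big).$$

*Proof* In both cases $A$ has full column rank. Let $K=A^\top A$, and let $P_t$ be the orthogonal projection onto the span of the rows in the window at $t$. We first show that

$$\ell^{-d}\int\|\Pi_{W_t}c\|_K^2\,dt\ge\gamma\|c\|_K^2,\qquad\ell^{-d}\int\|P_tz\|^2dt\ge\gamma\|z\|^2.\tag{10}$$

*Case (a).* By Lemma 2, Theorem 1 applies to every finite principal submatrix of $T_\sigma^2$, with $\Lambda=\pi^2\sigma^2$ and the same $\chi$. Part 3 of that lemma then gives

$$\ell\int\|\tilde T\chi_ty\|^2dt\le\gamma^{-1}\|\tilde Ty\|^2\tag{11}$$

for finitely supported $y$. Both sides are bounded quadratic forms, so (11) holds on $\ell^2(\mathbb Z)$. Since $K$ is a principal submatrix of $\tilde T^2$, Lemma 1 gives the first inequality in (10).

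For the second, extend $z$ by zero outside $X$. Put $y=\tilde T^{-1}z$, and let $z_t$ be the restriction of $\tilde T\chi_ty$ to $X$. Every row of $\tilde T$ that is nonzero on $X$ restricts to a row of $A$, so $z_t\in\operatorname{range}(P_t)$. Also $\int z_t\,dt=z$. Now (11) and Lemma 1 apply.

*Case (b).* Here $A$ is symmetric and invertible, so the two inequalities in (10) are equivalent. We apply Theorem 2 to $A$. Put $R=a_*\log(23\sqrt d\,\kappa)$, so that $\ell\ge4dR$, and define

$$V_t=\{i:|x_i-t|_\infty\le\ell/2-R\},\qquad E_t=1_{V_t}A^{-1}1_{W_t^c}.$$

Split $W_t^c$ into $2d$ sets, according to which signed coordinate attains $|x_i-t|_\infty$. On each set use (9), with $\zeta$ along that signed coordinate. The Cauchy–Schwarz inequality and $8d\kappa^2e^{-2R/a_*}\le1/64$ give

$$\|E_tf\|^2\le\frac1{64\|A\|^2}\sum_{i\notin W_t}e^{-2(|x_i-t|_\infty-\ell/2)/a_*}f_i^2 .$$

The weight of $f_i^2$ has integral $\int_0^\infty2d(\ell+2y)^{d-1}e^{-2y/a_*}dy$ over $t$. Since $\ell\ge2da_*$, this is at most $2da_*\ell^{d-1}\le\ell^d$. Therefore

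$$\|E_tA\|\le\tfrac18,\qquad\ell^{-d}\int\|E_tAz\|^2dt\le\tfrac1{64}\|z\|^2.$$

Let $y=1_{V_t}z$. The vector $y'=A1_{W_t}A^{-1}y=y-AE_t^\top y$ lies in $\operatorname{range}(P_t)$ and has norm at most $\frac98\|y\|$. Moreover, $\langle z,y'\rangle\ge\|y\|^2-\|E_tAz\|\|y\|$. Hence

$$\|1_{V_t}z\|\le\tfrac98\|P_tz\|+\|E_tAz\|.$$

In $L^2(\ell^{-d}dt)$ the left side has norm $(1-2R/\ell)^{d/2}\|z\|\ge\|z\|/\sqrt2$. Since $\frac89(\frac1{\sqrt2}-\frac18)>\frac12$, (10) follows.

*Passage to tensors.* We have $\mathrm{bcirc}(\mathcal A)=H\otimes A$, where $H$ is the circulant matrix of $h$. As $H$ is normal, $HH^\dagger=H^\dagger H$. In unfolded form, define

$$C^{(0)}=\bar X,\qquad C^{(k+1)}=\big(I\otimes(I-\Pi_J)\big)C^{(k)}.$$

By induction, $Z^{(k)}-B_\perp=(H\otimes A)C^{(k)}$, and $HH^\dagger\otimes I$ fixes both $C^{(k)}$ and $F^{(k)}=X^{(k)}-\bar X$.

Every length-$N_2$ fibre of $C^{(k)}$, and of $(H\otimes I)C^{(k)}$, evolves by (2). The column points are among the row points, so their window count is at most $s$. Thus (10) gives the first assertion, and also $\mathbb E\|C^{(k)}\|_F^2\le\kappa(A)^2\rho^k\|\bar X\|_F^2$.

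If the row window is drawn at $t$, then

$$F^{(k+1)}=\big(I\otimes(I-P_t)\big)F^{(k)}-(I\otimes P_t)C^{(k+1)}.$$

The two terms are orthogonal. By (10), $\mathbb E\|F^{(k+1)}\|_F^2\le\rho\,\mathbb E\|F^{(k)}\|_F^2+\kappa(A)^2\rho^{k+1}\|\bar X\|_F^2$. Induction finishes the proof. □

**Remark 2** The bounds do not depend on the conditioning of the blur $h$ in the third mode. The factor $\kappa(A)^2$ costs only $O(\gamma^{-1}\log\kappa(A))$ additional sweeps. For $\sigma=1$, the width used in [12], we have $\ell_1<17$.

## 4 Comparison and complexity

In this section we examine the block size, fixed partitions, averaging and the total cost. All comparisons are proved, and no numerical experiments are reported.

For a full blur on $X=[n]$, Lemma 2 shows that a multiple $K$ of $A^\top A$ satisfies

$$G_n\preceq K\preceq3G_n,\tag{12}$$

where $G_n$ has width $\sqrt2\sigma$. We therefore prove lower bounds for (2) under (12). They transfer to the column iteration $\mathcal Z^{(k)}$ on taking each unfolded column of $\mathcal B$ to be $h\otimes Ac^{(0)}$.

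### 4.1 The influence of the block size

**Lemma 5** *Suppose that $c^{(0)}\neq0$ and $\|\Pi_Wc^{(0)}\|_K^2\le\theta\|c^{(0)}\|_K^2$ for every admissible block $W$. Then any sequence of admissible block steps needs at least $1/(4\theta)$ steps to halve the $K$-norm.*

*Proof* Assume $\|c^{(0)}\|_K=1$, and let $e_j=c^{(j-1)}-c^{(j)}$. By Pythagoras, $\sum_j\|e_j\|_K^2\le1$. Each $e_j$ is supported in an admissible block, so $\langle c^{(0)},e_j\rangle_K\le\sqrt\theta\,\|e_j\|_K$. Hence $\|c^{(k)}\|_K\ge\langle c^{(0)},c^{(k)}\rangle_K\ge1-\sqrt{k\theta}$. □

The following rearrangement inequality reduces arbitrary blocks to consecutive ones.

**Lemma 6** *Let $G_W$ be the Gaussian matrix on any set $W$ of $m$ integers. Then $\operatorname{tr}G_W^{-1}\le\operatorname{tr}G_m^{-1}$.*

*Proof* Put $g_j(x)=e^{-(x-j)^2/2\sigma^2}$. Give the span of these functions the inner product for which $\langle f,g_j\rangle=f(j)$. For $i\in W$, the entry $(G_W^{-1})_{ii}$ is the least squared norm of a function that equals $1$ at $i$ and $0$ on the rest of $W$. The minimizer is the unique such function in $\operatorname{span}\{g_j:j\in W\}$.

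For finite sets $U,V$ of positive integers, let

$$f_{U,V}(x)=g_0(x)\prod_{j\in U}\Big(1-\frac{e^{x/\sigma^2}-1}{e^{j/\sigma^2}-1}\Big)\prod_{j\in V}\Big(1-\frac{e^{-x/\sigma^2}-1}{e^{j/\sigma^2}-1}\Big).$$

This function equals $1$ at $0$ and vanishes on $U\cup(-V)$. Since $g_0(x)e^{jx/\sigma^2}$ is a multiple of $g_j$, it lies in the span of $g_{-|V|},\dots,g_{|U|}$. Thus $f_{[p],[q]}$ is the minimizer for the nodes $\{-q,\dots,p\}$. Its norm $N(p,q)$ is therefore nondecreasing in $p$ and $q$.

We claim that $\|f_{U,V}\|\le N(|U|,|V|)$, and argue by induction on $|U|+|V|$. The $k$th smallest element of $U$ is at least $k$. Its factor is therefore a convex combination of the constant $1$ and the factor with $j=k$. The same holds for $V$. Expanding the product writes $f_{U,V}$ as a convex combination of functions $f_{U',V'}$ with $U'\subseteq[|U|]$ and $V'\subseteq[|V|]$. The term with both sets full has norm $N(|U|,|V|)$. Every other term has at most this norm, by induction and monotonicity. The claim follows.

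Translating the $k$th element of $W$ to $0$, we see that the $k$th diagonal entry of $G_W^{-1}$ is at most $N(m-k,k-1)^2=(G_m^{-1})_{kk}$. □

**Theorem 4** *Let $K$ satisfy (12), where $G_n$ has width $\sigma\ge\sqrt2$. Let $\tau$ be a positive integer with $n\ge2\tau+4\sigma^2$. There is a vector $c^{(0)}$ from which every sequence of block steps with at most $\tau$ indices each needs at least*

$$\frac n{24\tau^2}\exp\big(\sigma^2e^{-\tau/2\sigma^2}\big)$$

*steps to halve the $K$-norm.*

*Proof* Take $c^{(0)}=K^{-1}v$ with $v$ as in Lemma 3. If $|W|\le\tau$, Lemmas 3 and 6 give

$$\|\Pi_Wc^{(0)}\|_K^2=v_W^\top K_W^{-1}v_W\le\tau\operatorname{tr}G_W^{-1}\le\tau^2\omega_\tau .$$

Put $m=\tau+\lfloor2\sigma^2\rfloor\le n/2$. Since $\omega_k$ increases,

$$\|c^{(0)}\|_K^2\ge\tfrac13v^\top G_n^{-1}v\ge\tfrac n6\,\omega_m .$$

Finally,

$$\log\frac{\omega_m}{\omega_\tau}\ge2\sum_{j=\tau+1}^mr^j\ge\frac{2\lfloor2\sigma^2\rfloor}{e}\,e^{-\tau/2\sigma^2}\ge\sigma^2e^{-\tau/2\sigma^2}.$$

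Apply Lemma 5 with $\theta=6\tau^2\omega_\tau/(n\omega_m)$. □

**Corollary 1** *Fix $\varepsilon\in(0,1)$, let $\sigma$ be sufficiently large, and let $n\ge\sigma^3$.*

1. *For $K=G_n$ and $\kappa=\kappa(K)$, windows of side $(1-\varepsilon)\frac{2\sqrt2}\pi\sigma\sqrt{\log\kappa}\log\log\kappa$ need at least $\exp(\sigma^\varepsilon)$ sweeps to halve the error from some starting vector. Thus the leading constant of $\ell_0$ is optimal.*
2. *For a full blur tensor on $X=[n]$, windows of side $8(1+\varepsilon)\sigma^2\log\sigma$ halve the root-mean-square error of $\mathcal Z^{(k)}$ in $O(\varepsilon^{-2})$ sweeps. For some $\mathcal B$, every sequence of blocks of at most $8(1-\varepsilon)\sigma^2\log\sigma$ lateral slices needs at least $n\exp(\sigma^{2\varepsilon})$ steps to halve that error.*

*Proof* In part 1, $\log\kappa\le\pi^2\sigma^2/2$. A window therefore holds at most $(1-\varepsilon+o(1))\,4\sigma^2\log\sigma$ points. Apply Theorem 4 and note that $s\le n$. Part 2 follows from Theorem 3(a) and from Theorem 4 with width $\sqrt2\sigma$. □

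### 4.2 Fixed partitions and averaging

Large blocks alone do not suffice. The next theorem covers the consecutive partitions used in [12], as well as interleaved and random ones.

**Theorem 5** *There are absolute constants $C_0,c_0>0$ with the following property. Let $\mathcal A$ be a full blur tensor on $X=[n]$ with $n\ge C_0\sigma^2$. For each method below, there is a $\mathcal B$ for which halving the root-mean-square error of $\mathcal Z^{(k)}$ takes at least $c_0e^{c_0\sigma^2}$ steps.*

1. *Block projections, in any order, from any fixed partition whose blocks have at most $n/2$ lateral slices.*
2. *TREABK [12, Algorithm 1], with any partitions and any constant stepsize $\alpha>0$.*

*Proof* We work under (12), and in this proof $\sigma$ denotes the width of $G_n$. This changes only the constants.

Choose a real even Schwartz function $\psi$ with $0\le\hat\psi\le1$, $\hat\psi=1$ on $[-1,1]$, and $\hat\psi=0$ outside $[-2,2]$. Fix $\delta\in(0,1]$ with $\delta\|\psi'\|_{L^1}\le\frac12$. The filter $f_j=\delta\psi(\delta j)$ has symbol $\hat\psi(\xi/\delta)$ on $[-\pi,\pi]$, and $\sum_j|f_j-f_{j+1}|\le\frac12$. Let $m=O(\sigma^2)$ be the least integer with $\cos^{4m}(\delta/4)\le e^{-\pi^2\sigma^2/2}$, and assume $n>4m$.

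The range $\{m+1,\dots,n-m\}$ has more than $n/2$ elements. It therefore contains neighbours $i\in S$ and $i+1\notin S$ for some block $S$. Define

$$p_j=\binom{2m+1}{j-i+m}\Big/\binom{2m+1}{m},\qquad c_j=(-1)^jp_j .$$

Then $p$ is supported in $[n]$, $0\le p\le1$, and $p_i=p_{i+1}=1$. Also $|\hat p(\xi)|\le(2m+2)|\cos(\xi/2)|^{2m+1}$. Treating $|\xi|\le\delta/2$ and $|\xi|>\delta/2$ separately, Lemma 2 gives

$$\|c\|_{G_n}^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat p(\xi)|^2\vartheta_\sigma(\pi-|\xi|)\,d\xi\le3\sigma\sqrt{2\pi}\,(2m+2)^2e^{-\sigma^2(\pi-\delta/2)^2/2}.\tag{13}$$

The vector $y=1_Sp$ drops by $1$ between $i$ and $i+1$. Its convolution $y'$ with $f$ changes there by at most $\frac12$. Hence

$$\frac1{2\pi}\int_{\delta\le|\xi|\le\pi}|\hat y|^2\ge\|y-y'\|^2\ge\frac18,\qquad\text{so}\qquad\|1_Sc\|_{G_n}^2\ge\frac{\sigma\sqrt{2\pi}}8e^{-\sigma^2(\pi-\delta)^2/2}.$$

Let $D$ be the block diagonal part of $K$. The sum of the block projections is $D^{-1}K$. Its least eigenvalue is at most

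$$\frac{c^\top Kc}{c^\top Dc}\le\frac{3\|c\|_{G_n}^2}{\|1_Sc\|_{G_n}^2}\le Ce^{-c'\sigma^2},$$

with absolute constants $C,c'>0$. Lemma 5, applied to a corresponding eigenvector, proves part 1.

For TREABK, summing over the sampling probabilities gives, for every partition,

$$\mathbb E[\mathcal Z^{(k+1)}\mid\mathcal Z^{(k)}]=\mathcal Z^{(k)}-\frac{\alpha}{\|\mathcal A\|_F^2}\,\mathcal A*\mathcal A^\top*\mathcal Z^{(k)}.$$

The extreme nonzero eigenvalues of $\mathrm{bcirc}(\mathcal A*\mathcal A^\top)$ have ratio at least $\kappa(K)$. For one of them, the multiplier in this recursion has modulus at least $1-2/(\kappa(K)+1)$. Let $\mathcal B$ be a corresponding eigentensor. By Jensen's inequality, halving the error then takes at least $\kappa(K)/4$ steps. Finally, (13), together with $\|c\|\ge1$ and $\|G_n\|\ge1$, shows that $\kappa(K)$ is exponentially large in $\sigma^2$. □

### 4.3 Dense Gaussian systems

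A window is so narrow that the Gaussian kernel has small numerical rank on it, however many points it contains. This turns Theorem 1 into a fast solver. We count real arithmetic, comparisons, rounding, elementary functions and uniform random choices at unit cost.

**Theorem 6** *Fix $d$. Let $K=G+\lambda I$, where $\lambda\ge0$ and $G$ is the Gaussian matrix of any width on any $n$ points in $\mathbb R^d$. Suppose that $\mu\in(0,1]$ with $K\succeq\mu I$ is given. For $\varepsilon\in(0,1)$, put $L=2+\log(n/\mu\varepsilon)$. For every $b$, a randomized algorithm returns $\hat c$ with*

$$\mathbb E\|\hat c-K^{-1}b\|^2\le\varepsilon^2\|K^{-1}b\|^2$$

*in an expected number $O\big(n(L\log L)^{2d}\big)$ of operations. The implied constant depends only on $d$.*

If $\lambda>0$, one may always take $\mu=\min\{\lambda,1\}$.

*Proof* We have $\kappa=\kappa(K)\le2n/\mu$. Take $\Lambda=C_dL$ with $C_d$ sufficiently large, and let $\ell=4d\,\ell_0(\sigma,\Lambda)$. Then $\ell\ge\sigma\sqrt{2\Lambda}$.

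*Blocks.* For $m\in\mathbb Z^d$, let $U_m$ and $U_m^+$ index the points in $\ell m+[-\ell,\ell)^d$ and $\ell m+[-2\ell,2\ell)^d$, respectively. Let $s'\le2^dn$ be the number of nonempty $U_m$. These sets are found by sorting, and $\sum_m|U_m^+|\le4^dn$.

For $t\in\ell m+[-\ell/2,\ell/2)^d$ we have $W_t\subseteq U_m$. Theorem 1 therefore gives $\sum_m\|\Pi_{U_m}c\|_K^2\ge\frac18\|c\|_K^2$. An exact step on a uniformly chosen nonempty $U_m$ contracts the mean-square error by the factor $1-1/(8s')$.

*Compression.* We use equispaced Fourier features, as in [28]. Periodize the Gaussian with period $4\ell$ in each coordinate, and keep the frequencies $\xi$ with $|\xi|_\infty\le\sqrt{2\Lambda}/\sigma$. For arguments in $[-3\ell,3\ell]^d$, both changes cause an error $O(e^{-\Lambda})$. The retained coefficients are positive, and their number is

$$r=O\big((\ell\sqrt\Lambda/\sigma)^d\big)=O\big((L\log L)^d\big).$$

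In the rows $U=U_m$ of $K$, use this approximation of $G$ on the columns $U_m^+$, and use zero on the other columns. We obtain $\tilde K=K_{U,:}+\Delta$ with $\|\Delta\|\le\delta$, where $\delta=O(ne^{-\Lambda})\le\mu/2$. Its square part is $\tilde K_U=\lambda I+FF^\top\succeq\frac\mu2I$, where $F$ has $r$ columns.

If $|U|\le r$, invert $\tilde K_U$ directly. Otherwise $\lambda>0$, and we use the Woodbury formula. Preparing all blocks costs $O(nr^2)$. After that, the update

$$c_U\leftarrow c_U+\tilde K_U^{-1}(b_U-\tilde Kc)$$

costs $O(|U_m^+|\,r)$, which is $O(nr/s')$ on average.

*Error.* Let $c^\star=K^{-1}b$, which we may assume nonzero, and start from $c^{(0)}=0$. Let $c'$ be the result of an exact step from $c$. Since $K_{U,:}c'=b_U$, the computed step differs from $c'$ by $-\tilde K_U^{-1}\Delta c'$ on $U$. This difference has $K$-norm at most $\theta\|c'\|_K$, where $\theta=2\delta\sqrt\kappa/\mu$. For $C_d$ large enough, $32s'\theta\le\varepsilon/(2\sqrt\kappa)$.

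The numbers $e_k=(\mathbb E\|c^{(k)}-c^\star\|_K^2)^{1/2}/\|c^\star\|_K$ then satisfy

$$e_{k+1}\le(1+\theta)\Big(1-\frac1{8s'}\Big)^{1/2}e_k+\theta\le\Big(1-\frac1{32s'}\Big)e_k+\theta .$$

Thus $e_k\le\exp(-k/32s')+32s'\theta$, which is at most $\varepsilon/\sqrt\kappa$ after $k=O(s'L)$ steps. This gives the required Euclidean bound. The expected total cost is $O(nr^2+nrL)=O(n(L\log L)^{2d})$. □

## 5 Conclusion

We have shown that local block projections overcome the ill-conditioning of Gaussian matrices on arbitrary point sets, and we have found the worst-case window size with its leading constant. For the column iteration on full blur tensors, the threshold is $8\sigma^2\log\sigma$ slices. Smaller blocks, fixed partitions without a dominant block, and TREABK all need superpolynomially many steps. The window estimate also yields a nearly linear solver for Gaussian kernel systems in fixed dimension.

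Our lower bounds do not cover momentum or Krylov acceleration, and rounding errors have not been analysed. We do not know whether the window size in Theorem 3(b) is optimal. Blurs whose width varies across the image are not of Gaussian type in general and remain to be studied.
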